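# SHARP BOUNDS ON THE LENGTH OF SIMPLEX PATHS IN SEMI-INFINITE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study a primal simplex method for semi-infinite linear programs in $n$ variables whose feasible region is compact, with diameter $D$. The method follows a continuous path through extreme points and edges, determined by a random auxiliary objective. For every cost vector it converges almost surely to an optimal extreme point, with no assumption of non-degeneracy or smoothness and no restriction on the index set. The expected distance travelled in reducing the relative error from $1/2$ to $\varepsilon$ is $O(D\sqrt{n\log(1/\varepsilon)})$. For $n\ge3$ and small $\varepsilon$ this order is best possible in the worst case, even for polynomial constraints indexed by an interval. A purification algorithm joins any feasible point to the path. When the data are analytic and the index set is a polytope, every non-optimal extreme point, degenerate or not, is joined to an optimal one by a strictly descending path through extreme points and edges which consists of finitely many analytic arcs. The bounds concern distance, not arithmetic work.

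*Key words*: Semi-infinite programs, simplex algorithm, extreme points, degeneracy, mean width.

## 1. Introduction

Anderson and Lewis [3] showed how the primal simplex algorithm can be carried over to the problem

$$\begin{aligned}\text{SIP:}\quad&\text{minimize}&&c^{\mathrm T}x\\&\text{subject to}&&a(s)^{\mathrm T}x\ge b(s)\ \text{ for all } s\in S,\qquad x\in\mathbb R^n .\end{aligned}$$

Their central result (Theorem 7 of [3], with the descent steps of their Section 6) is that a non-degenerate extreme point either passes a reduced cost test and is optimal, or can be improved by dropping or moving an active point. It requires smooth data and finitely many active points of finite order. When $S$ has dimension greater than one it also requires a second order condition. At degenerate points they resort to projection and restoration steps, and they leave global convergence open.

León and Vercher [14] gave further descent rules. Anderson, Goberna and López [2] studied simplex trajectories on quasi-polyhedral sets, and Smith and Ryan [16] proved convergence in value for a geometric simplex method under assumptions which include non-degeneracy and a positive lower bound on edge lengths. These last two settings exclude curves of extreme points, which are typical of SIP. For general convex bodies, Larman and Rogers [13] proved that there are strictly monotone paths in the one-skeleton from the highest face to the lowest. Their theorem gives no rate.

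In this paper we replace the local improvement of [3] by global convergence with a sharp rate. Since a step may follow a curve of extreme points, we measure progress against the distance travelled. Suppose that the feasible region is compact, with diameter $D$ and Gaussian width $w\le D\sqrt n$. We show that a randomized parametric rule reduces the error from half the range of the cost to a fraction $\varepsilon$ of that range within expected distance

$$O\big(w\sqrt{\log(1/\varepsilon)}\big).$$

The implied constant is absolute. No condition number appears, and neither the cost nor the constraints are perturbed. We also show that, for $n\ge 3$ and small $\varepsilon$, every rule confined to extreme points and edges must travel a distance of order $D\sqrt{n\log(1/\varepsilon)}$ on some problem satisfying the smoothness and finiteness assumptions of [3]. The same holds for faces of any fixed dimension $k\le n-2$, with a constant depending on $k$.

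The rule itself is the parametric, or shadow vertex, rule of Gass and Saaty [11] and Borgwardt [7]. Finiteness of the length of almost all shadow boundaries was studied by Steenaerts [17] and by Jottrand, Larman and Mani (see [12]), and Black and Criado [6] bounded the size of a uniformly random shadow of a polytope. Those results average over the whole shadow plane, whereas ours must contain the given vector $c$. Jottrand [12] also considers the lengths of monotone paths, and we claim no priority for the qualitative observation that these can be infinite. Random parametric paths with a fixed cost are used by Dadush and Hähnle [8] and by Bach, Black, Huiberts and Kafer [5]. They count pivots in finite programs, under a conditioning hypothesis or a perturbation of the constraints, and the mean width appears in [5]. To our knowledge the upper and lower rates above are new, even for polytopes.

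Section 2 contains definitions. We construct the path in Section 3 and estimate its length in Section 4. Section 5 shows how to reach it from any feasible point, and states the resulting convergence theorem. The lower bounds are in Section 6. In Section 7 we treat analytic data, for which descent can start at any non-optimal extreme point and finishes after finitely many arcs. We end with a discussion of the relationship with the steps of [3].

## 2. Simplex paths: Results and definitions

Let $F$ be the feasible region of SIP. We assume that $n\ge2$, that $F$ is non-empty and compact, and that the cost is not constant on $F$. After a translation and a scaling of $c$, we may suppose that

$$0\in F,\qquad \{c^{\mathrm T}x:x\in F\}=[0,1].$$

Thus $c^{\mathrm T}x$ is the *relative error* of $x$. This normalization is used only in the analysis. Write $F_t=\{x\in F:c^{\mathrm T}x=t\}$.

The *$k$-skeleton* of $F$ is the union of its faces of dimension at most $k$. A *simplex path* is a continuous map $\gamma$ from an interval into the 1-skeleton with $c^{\mathrm T}\gamma(t)=t$, traversed in the direction of decreasing $t$.

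The weaker assumption (2) of [3] says that the sets $F\cap\{x:c^{\mathrm T}x\le M\}$ are bounded. Under that assumption we may replace $F$ by such a set, with $M$ greater than the initial cost. Below the level $M$ this changes neither the skeleta nor the paths constructed here.

Define
$$h(v)=\max_{x\in F}v^{\mathrm T}x,\qquad F(v)=\{x\in F:v^{\mathrm T}x=h(v)\}.$$
The function $h$ is convex, non-negative and $D$-Lipschitz, with subdifferential $F(v)$. Hence $F(v)=\{\nabla h(v)\}$ for almost every $v$, and

$$(v-v')^{\mathrm T}(x-x')\ge0\quad\text{for }x\in F(v),\ x'\in F(v').\tag{1}$$

For a standard Gaussian vector $g\in\mathbb R^n$, the *Gaussian width* is $w=w(F)=\mathbb E\,h(g)$. It is invariant under translation and increases with $F$. Comparison with a segment and a ball gives

$$D/\sqrt{2\pi}\le w\le D\sqrt n.\tag{2}$$

We shall use the following known results.

(a) The set of points at which a finite convex function on $\mathbb R^n$ has a subdifferential of dimension at least two has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure [4].

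(b) A Lipschitz map between Euclidean spaces of equal dimension is differentiable almost everywhere. It sends null sets, and the set where its derivative is singular, to null sets [10].

(c) If $\psi$ is Lipschitz, then $\operatorname{Var}\psi(g)\le\mathbb E|\nabla\psi(g)|^2$ (the Gaussian Poincaré inequality). If also $X$ is a smooth bounded vector field with bounded derivative, integration by parts gives
$$\mathbb E[\psi\operatorname{div}X]=\mathbb E[\psi\,g^{\mathrm T}X-\nabla\psi^{\mathrm T}X].$$

## 3. The parametric path

Call $g\in\mathbb R^n$ *regular* if $g^{\mathrm T}x$ has a unique maximizer on each of $F_0$ and $F_1$, and no face $F(g-\lambda c)$, $\lambda\in\mathbb R$, contains two distinct points of equal cost. The results of this section are essentially a form of the theorem of Larman and Rogers [13]. We include proofs because we need this particular form.

**Lemma 1.** *Almost every $g$ is regular.*

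**Proof.** The conditions on $F_0$ and $F_1$ hold wherever their support functions are differentiable. Let $P$ be the orthogonal projection onto $c^\perp$. It suffices to show that $P$ sends the set of $v$ for which $F(v)$ contains two points of equal cost to a null subset of $c^\perp$. By (a), we need consider only those $v$ for which $F(v)$ is a segment orthogonal to $c$.

For distinct rational points $y,z$, let $\Sigma$ be the closed set of those $v$ for which $F(v)$ meets both closed balls of radius $|y-z|/8$ centred at $y$ and $z$. These countably many sets cover all the $v$ in question. Applying (1) in both orders gives
$$|(v-v')^{\mathrm T}(y-z)|\le\tfrac14|v-v'|\,|y-z|\quad\text{for }v,v'\in\Sigma .$$
So $\Sigma$ projects in a bi-Lipschitz manner onto a closed subset $A$ of $(y-z)^\perp$. Extend the inverse to a Lipschitz map $\Phi$ on $(y-z)^\perp$.

Let $u$ be a density point of $A$ at which $\Phi$ is differentiable, and suppose that $v=\Phi(u)$ exposes a segment with direction $d\perp c$. Any vector $d'$ in the range of $\Phi'(u)$ is a limit of quotients $(v_j-v)/r_j$ with $v_j\in\Sigma$ and $r_j\downarrow0$. Choose a point of $F(v_j)$ in each of the two balls. Along a subsequence these converge to two distinct points of $F(v)$, and by (1) both maximize $d'^{\mathrm T}x$ on $F(v)$. Hence $d'\perp d$.

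The range of $P\Phi'(u)$ therefore lies in $c^\perp\cap d^\perp$, which has dimension $n-2$. The result follows from (b), applied to $P\Phi$. □

**Theorem 2.** *If $g$ is regular, then $g^{\mathrm T}x$ has a unique maximizer $\gamma_g(t)$ on $F_t$ for each $t\in[0,1]$, and $\gamma_g$ is a simplex path ending at an optimal extreme point. Each point of the path is an extreme point or lies on an edge which is wholly contained in the path.*

**Proof.** The function $\phi(t)=\max\{g^{\mathrm T}x:x\in F_t\}$ is concave and upper semicontinuous on $[0,1]$, and hence continuous. If $0<t<1$, it has a supergradient $\lambda$ at $t$, and then every maximizer on $F_t$ belongs to $F(g-\lambda c)$. The cost is injective on this face, so the maximizer is unique and the face is a point or an edge. Conversely, each point of $F(g-\lambda c)$ maximizes $g^{\mathrm T}x$ among feasible points of the same cost, so the whole face lies on the path.

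The points $\gamma_g(0)$ and $\gamma_g(1)$ are exposed points of faces of $F$, so they are extreme. Finally, if $t_j\to t$, continuity of $\phi$ shows that every limit point of $\gamma_g(t_j)$ is a maximizer on $F_t$. Thus $\gamma_g$ is continuous. □

Let $I(\lambda)$ be the interval of costs attained on $F(g-\lambda c)$. These intervals cover $(0,1)$, and $\gamma_g$ is affine on each. Also, $-I(\lambda)$ is the subdifferential of the convex function $\lambda\mapsto h(g-\lambda c)$. When $F(g-\lambda c)$ is a single point we denote it by $x(\lambda)$, and its cost by $\tau(\lambda)$. Then $\tau$ is non-increasing, and the ends of $I(\lambda)$ are the one-sided limits of $\tau$ at $\lambda$. Comparing $x(\lambda)$ with the feasible point $0$ gives

$$\lambda\tau(\lambda)\le g^{\mathrm T}x(\lambda)\le h(g).\tag{3}$$

Hence $\tau(\lambda)\to0$ as $\lambda\to\infty$. By symmetry, $\tau(\lambda)\to1$ as $\lambda\to-\infty$.

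## 4. The length of the path

From now on $g$ is a standard Gaussian vector. For each fixed $\lambda$ the point $x(\lambda)$ is defined almost surely. Put $m(\lambda)=\mathbb E\,\tau(\lambda)$, and let $L(\lambda,\mu)$ be the length of the path between $x(\lambda)$ and $x(\mu)$.

The next lemma bounds this length by a geometric mean of the change in the parameter and the decrease in cost. The use of Gaussian integration by parts to control the Hessian of a smoothed support function is familiar from online optimization; see Abernethy, Lee, Sinha and Tewari [1].

**Lemma 3.** *For $\lambda<\mu$, let $\Delta=(\mu-\lambda)(m(\lambda)-m(\mu))$. Then*
$$\mathbb E\,L(\lambda,\mu)\le\sqrt{w\Delta},\qquad \mathbb E\big[\sqrt{h(g)}\,L(\lambda,\mu)\big]\le\sqrt{14w^2\Delta}.$$

**Proof.** Let $h_\delta$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\delta$ about $0$. Then $\nabla h_\delta$ takes values in $F$, and converges to $\nabla h$ as $\delta\to0$ wherever $h$ is differentiable. The Hessian of $h_\delta$ is bounded and positive semidefinite. Write
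$$x_\delta(\nu)=\nabla h_\delta(g-\nu c),\qquad H(\nu)=\nabla^2h_\delta(g-\nu c).$$

Apply (c) to $X(g)=x_\delta(\nu)$. Since $X\in F$, we have $g^{\mathrm T}X\le h(g)$ and $|X|\le D$. Taking $\psi=1$ gives

$$\mathbb E\operatorname{tr}H(\nu)\le w.\tag{4}$$

Taking $\psi=h$, and using the Poincaré inequality and (2), gives
$$\mathbb E[h(g)\operatorname{tr}H(\nu)]\le\mathbb E\,h(g)^2+D^2\le w^2+2D^2\le14w^2 .$$
Let $B$ denote $w$ or $14w^2$, according as $\psi=1$ or $\psi=h$.

Now $x_\delta'=-Hc$, and $|Hc|^2\le(\operatorname{tr}H)\,c^{\mathrm T}Hc$ because $H$ is positive semidefinite. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\big[\sqrt\psi\,|x_\delta(\lambda)-x_\delta(\mu)|\big]
&\le\Big(\int_\lambda^\mu\mathbb E[\psi\operatorname{tr}H]\,d\nu\Big)^{1/2}\Big(\mathbb E\int_\lambda^\mu c^{\mathrm T}Hc\,d\nu\Big)^{1/2}\\
&\le\big(B(\mu-\lambda)\big)^{1/2}\big(\mathbb E\,c^{\mathrm T}(x_\delta(\lambda)-x_\delta(\mu))\big)^{1/2}.\end{aligned}$$
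Letting $\delta\to0$, dominated convergence gives
$$\mathbb E\big[\sqrt\psi\,|x(\lambda)-x(\mu)|\big]\le\sqrt{B\Delta}.$$
Apply this to each of $2^r$ equal subintervals of $[\lambda,\mu]$ and add. By Cauchy–Schwarz again, the same bound holds with the chord replaced by the length of the corresponding inscribed polygon.

It remains to check that these lengths increase to $L(\lambda,\mu)$. Let $Q$ be the set of all the subdivision points. Almost surely $\tau$ is defined on $Q$; let $T$ be the closure of $\tau(Q)$. A point of $[\tau(\mu),\tau(\lambda)]\setminus T$ lies in some $I(\nu)$ with $\lambda<\nu<\mu$. Both ends of this interval belong to $T$, and $\gamma_g$ is affine on it. Thus polygons with parameters in $T$ suffice to compute the length, and by continuity so do those with parameters in $\tau(Q)$. Monotone convergence completes the proof. □

Define
$$R(\varepsilon)=\sqrt{2\log_2(1/\varepsilon)+16}.$$

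**Theorem 4.** *For $0<\varepsilon<t_0<1$, the expected length of $\gamma_g$ on $[\varepsilon,t_0]$ is at most*
$$w\,\big(R(\varepsilon)+R(1-t_0)\big).$$
*For a fixed problem and fixed $t_0$, it is $o(\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$.*

**Proof.** We first consider the part of the path with $\varepsilon\le t\le\tau(0)$. For $j\ge0$ set
$$\lambda_j=(2^j-1)w,\qquad d_j=m(\lambda_j)-m(\lambda_{j+1}).$$
Since $\int_0^\lambda\tau(\nu)\,d\nu=h(g)-h(g-\lambda c)\le h(g)$, we have $\int_0^\infty m\le w$. Also $m(\lambda)\ge\sum_{j:\lambda_j\ge\lambda}d_j$ for $\lambda\ge0$, and integration gives $\sum_j\lambda_jd_j\le w$. As $\sum_jd_j\le1$, it follows that

$$\sum_{j\ge0}2^jd_j\le2.\tag{5}$$

By Lemma 3, the piece of the path between $x(\lambda_j)$ and $x(\lambda_{j+1})$ has expected length at most $w\sqrt{2^jd_j}$. This piece contributes only if $\tau(\lambda_j)>\varepsilon$, in which case $h(g)\ge\varepsilon\lambda_j$ by (3). For $j\ge1$ we have $\lambda_j\ge2^{j-1}w$, so the second part of Lemma 3 bounds its expected contribution by
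$$(\varepsilon\lambda_j)^{-1/2}\,\mathbb E\big[\sqrt{h(g)}\,L(\lambda_j,\lambda_{j+1})\big]\le w\sqrt{2^jd_j}\,\Big(\frac{28}{2^j\varepsilon}\Big)^{1/2}.$$
Put $\beta_j=\min\{1,28/(2^j\varepsilon)\}$. Then
$$\sum_j\beta_j\le\lceil\log_2(28/\varepsilon)\rceil+2\le\log_2(1/\varepsilon)+8.$$
By (5) and Cauchy–Schwarz, the expected length of this part of the path is at most

$$w\sum_{j\ge0}\sqrt{2^jd_j\beta_j}\le wR(\varepsilon).\tag{6}$$

For the part with $\tau(0)\le t\le t_0$, replace $c$ by $-c$ and move the origin to a point of $F_1$. This reverses the path and replaces $t$ by $1-t$. The expected length of this part is therefore at most $wR(1-t_0)$.

For the last assertion, fix $J$. The terms of (6) with $j<J$ are bounded independently of $\varepsilon$, and the others contribute at most
$$w\Big(\sum_{j\ge J}2^jd_j\Big)^{1/2}\big(\log_2(1/\varepsilon)+8\big)^{1/2}.$$
By (5), the sum in the first factor tends to zero as $J\to\infty$. □

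## 5. Purification

We next show how to reach $\gamma_g$ from an arbitrary feasible point without changing the cost. The procedure adapts Borgwardt's dimension-by-dimension device [7], and uses only paths of the kind already constructed. Sections 3 and 4 apply to compact convex sets of any dimension in $\mathbb R^n$, since we have not assumed that $F$ has interior points.

**Lemma 5.** *Let $G$ be compact and convex, with more than one point, and let $g,g'$ be independent standard Gaussian vectors. The whole path of Theorem 2 for the region $G$, the cost $-g$ and the auxiliary vector $g'$ exists almost surely, and has expected length at most $\pi w(G)$.*

**Proof.** Existence follows from Lemma 1 by conditioning on $g$. Let $h$ now be the support function of $G$, and put $v(\alpha)=g\cos\alpha+g'\sin\alpha$ for $0<\alpha<\pi$. Then $v(\alpha)$ exposes the same face as $g'+(\cot\alpha)g$. Moreover $v(\alpha)$ and its derivative $v'(\alpha)$ are independent standard Gaussian vectors. With $H=\nabla^2h_\delta(v(\alpha))$, inequality (4) gives
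$$\mathbb E|Hv'(\alpha)|\le\mathbb E(\operatorname{tr}H^2)^{1/2}\le\mathbb E\operatorname{tr}H\le w(G).$$
Integrating and letting $\delta\to0$, we obtain
$$\mathbb E|\nabla h(v(\alpha_1))-\nabla h(v(\alpha_2))|\le w(G)|\alpha_1-\alpha_2|.$$
Now pass to inscribed polygons as in Lemma 3, on compact subintervals exhausting $(0,\pi)$. □

The complete algorithm is as follows.

0. Take $\xi\in F$, and draw independent standard Gaussian vectors $g_1,\dots,g_n$. Set $t_0=c^{\mathrm T}\xi$, $G_0=F_{t_0}$, $y_{n-1}=\xi$, and
$$G_r=\{x\in G_{r-1}:g_r^{\mathrm T}x=g_r^{\mathrm T}\xi\}\quad\text{for }r=1,\dots,n-1.$$
1. (*Purification.*) For $r=n-1,\dots,1$, start at $y_r$ and follow the path for the region $G_{r-1}$, the cost $-g_r$ and the auxiliary vector $g_{r+1}$. Call its end $y_{r-1}$. If $G_{r-1}$ is a single point, set $y_{r-1}=y_r$.
2. (*Descent.*) From $y_0$, follow $\gamma_{g_1}$ in the direction of decreasing cost.

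**Theorem 6.** *For every feasible $\xi$, the algorithm is almost surely well defined. It maintains feasibility, never increases the cost, and converges to an optimal extreme point. If $0<\varepsilon<t_0<1$, the expected total distance travelled before the relative error reaches $\varepsilon$ is at most*
$$w\,\big(\pi(n-1)+R(1-t_0)+R(\varepsilon)\big).$$

**Proof.** We claim that $y_r$ maximizes $g_{r+1}^{\mathrm T}x$ on $G_r$. This is true for $r=n-1$, because $c,g_1,\dots,g_{n-1}$ are almost surely linearly independent, so that $G_{n-1}=\{\xi\}$.

Suppose that it is true for $r$. The set $G_{r-1}$ is independent of $g_r$ and $g_{r+1}$, so Lemma 5 applies conditionally on it. Since $G_r$ is a level set of $g_r^{\mathrm T}x$ in $G_{r-1}$, the point $y_r$ lies on the path used at stage $r$. That path ends at the maximizer of $g_r^{\mathrm T}x$ on $G_{r-1}$, which proves the claim for $r-1$.

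In particular $y_0=\gamma_{g_1}(t_0)$. Each of the $n-1$ stages has expected length at most $\pi w$, by Lemma 5 and the monotonicity of the width. Theorems 2 and 4 give the remaining assertions. □

## 6. Lower bounds

We now show that the rate in Theorem 4 cannot be improved by choosing another path. The construction is a piecewise linear approximation to $e^{K|y|}$ whose creases are all nearly perpendicular to the radial direction. A curve which stays in the creases can then move inwards only slowly.

**Lemma 7.** *Let $k\ge1$, $N=9^{k+1}$ and $K\ge6$. There is a finite family of affine functions on $\mathbb R^{k+1}$ whose maximum $f_K$ has the following properties.*

(i) *$f_K(y)\le\min\{4e^{K(|y|-2)},\,4K|y|\}$ for all $y$, and $f_K(y)\le0$ for $|y|\le1/2$.*

(ii) *$f_K(y)>e^{K(|y|-2)}$ for $1\le|y|\le2$.*

(iii) *Suppose that a curve crosses the annulus $1\le|y|\le3/2$, and that at each of its points in the annulus at least two members of the family attain the maximum. Then its length is at least $\sqrt K/(10N)$.*

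**Proof.** Put $\theta=K^{-1/2}$, and let $U$ be a maximal set of unit vectors at mutual distances at least $\theta$. By comparison of volumes, at most $N$ points of $U$ lie within $4\theta$ of a given one, including that point itself. We can therefore assign colours $\chi(u)\in\{0,1/N,\dots,(N-1)/N\}$, one point at a time, so that distinct points within $4\theta$ of each other have different colours. The family consists of the functions
$$\ell_{u,r}(y)=4e^{r-2K}(1+Ku^{\mathrm T}y-r),\qquad u\in U,\quad r\in(\chi(u)+\mathbb Z)\cap[K-2,2K].$$
The inequality $1+s\le e^s$ gives

$$\ell_{u,r}(y)\le4e^{K(u^{\mathrm T}y-2)}.\tag{7}$$

Together with $4\le K-2\le r\le2K$, this proves (i).

Let $y=\rho\hat y$, with $|\hat y|=1$ and $1\le\rho\le2$. For any unit vector $u$,

$$Ku^{\mathrm T}y=K\rho-\tfrac12K\rho|u-\hat y|^2.\tag{8}$$

Choose $u\in U$ with $|u-\hat y|\le\theta$, and an admissible $r$ with $\sigma=K\rho-r\in[1,2)$. Then
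$$\ell_{u,r}(y)\ge4\sigma e^{-\sigma}e^{K(\rho-2)}\ge8e^{-2}e^{K(\rho-2)},$$
which proves (ii), since $8e^{-2}>1$.

If $\ell_{u,r}$ attains the maximum at $y$, then (ii), (7) and (8) give $|u-\hat y|^2\le2\theta^2\ln4$, so $|u-\hat y|\le2\theta$. If a second function $\ell_{u',r'}$ also attains it, then $|u-u'|\le4\theta$. Either $u=u'$ or the two colours differ, and in both cases $|r-r'|\ge1/N$. We may therefore suppose that $\nu=e^{r'-r}\le N/(N+1)$.

Let $v$ be a direction in which the two functions have equal derivatives, so that $u^{\mathrm T}v=\nu u'^{\mathrm T}v$. Then
$$(1-\nu)\hat y^{\mathrm T}v=(\hat y-u)^{\mathrm T}v-\nu(\hat y-u')^{\mathrm T}v,$$
and hence

$$|\hat y^{\mathrm T}v|\le4(N+1)\theta|v|\le5N\theta|v|.\tag{9}$$

To prove (iii), we may assume that the curve is rectifiable and parametrized by arc length. A Lipschitz function has derivative zero almost everywhere on its zero set. Applying this to the finitely many differences of members of the family, we see that the velocity satisfies (9) at almost every time spent in the annulus. Since $|y|$ must change by $1/2$, the length is at least $1/(10N\theta)$. □

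**Theorem 8.** *Let $k\ge1$, $n\ge k+2$ and $0<\varepsilon\le10^{-4}$. There is a problem SIP with $S=[0,1]$, polynomial data and a compact feasible region, in which every curve in the $k$-skeleton from relative error at least $1/2$ to relative error at most $\varepsilon$ has length at least*
$$\kappa_kD\sqrt{n\ln(1/\varepsilon)},\qquad\text{where }\ \kappa_k^{-1}=600\cdot9^{k+1}\sqrt{k(k+2)}.$$
*The problem has a strictly feasible point, and every feasible slack function has only finitely many zeros, all of order two.*

**Proof.** Take $K=\ln(1/(6\varepsilon))$, so that $K\ge6$ and $K\ge\frac12\ln(1/\varepsilon)$. Let
$$P_K=\{(y,t)\in\mathbb R^{k+2}:0\le t\le1,\ t\ge f_K(y)\}.$$
By Lemma 7 and convexity, $f_K(y)>1$ for $|y|\ge2$. Thus $P_K$ is a full-dimensional polytope of diameter at most $\sqrt{17}$, on which $t$ takes every value in $[0,1]$.

At least two constraints are active at any point of its $k$-skeleton. If $|y|\le3/2$, then $f_K(y)\le4e^{-3}<1/4$, so such a point must have $t<1/4$. If in addition $|y|\ge1$, then $t>0$, so two of the functions $\ell_{u,r}$ attain the maximum. Furthermore, any point of $P_K$ with $t\le e^{-K}$ has $|y|<1$, by (ii). It follows from (iii) that

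$$\text{a curve in the $k$-skeleton of $P_K$ from $t\ge\tfrac14$ to $t\le6\varepsilon$ has length at least }\frac{\sqrt K}{10N}.\tag{10}$$

Let $q=\lfloor n/(k+2)\rfloor$. Take $F$ to be the product of $q$ copies of $P_K$, with any remaining coordinates confined to $[0,1/n]$. Take the cost to be $(t_1+\dots+t_q)/q$. Then $D\le5\sqrt q$.

Consider a rectifiable curve as in the statement, of length $L$. At its start at least $q/3$ of the $t_i$ are at least $1/4$. At its end at most $q/6$ of them exceed $6\varepsilon$. Each projection of the curve lies in the $k$-skeleton of $P_K$, so (10) applies to at least $q/6$ projections.

Parametrize the curve by arc length. At an interior time of differentiability, each active slack has a minimum and hence has derivative zero. So the velocity is parallel to the smallest face containing the current point. This face is a product of faces, of total dimension at most $k$, so at most $k$ projections have non-zero velocity. Their speeds sum to at most $\sqrt k$, and therefore
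$$\sqrt k\,L\ge\frac q6\cdot\frac{\sqrt K}{10N}.$$
The stated bound follows from $q\ge D\sqrt q/5$ and $q\ge n/(2(k+2))$.

It remains to index the constraints by an interval. Write $F=\{x:a_i^{\mathrm T}x\ge b_i,\ i=1,\dots,M\}$. Choose distinct nodes $s_i\in(0,1)$, with Lagrange polynomials $p_i$, and set
$$a(s)=\sum_ip_i(s)^2a_i,\qquad b(s)=\sum_ip_i(s)^2b_i.$$
The slack function is $\sum_ip_i(s)^2(a_i^{\mathrm T}x-b_i)$, so the feasible region is $F$ and its interior points are strictly feasible. At any feasible $x$ some constraint $i$ is inactive, and the zeros of $p_i$ are simple and lie at the other nodes. Hence the slack vanishes only at nodes, and has positive second derivative where it vanishes. □

By (2), the lower bound is also at least $\kappa_kw\sqrt{\ln(1/\varepsilon)}$.

The same polytope shows why Theorem 6 needs a preliminary move. Take $k=1$ and minimize $y_1$ over $P_K$. By (i), there is a feasible point above every $y$ with $|y|\le7/4$. A vertex with $t=0$ has $|y|<1$, so its relative error lies between $3/16$ and $13/16$. A point with relative error at most $1/20$ has $|y|>3/2$. Every edge path between two such points has length at least $\sqrt K/810$, and $K$ is arbitrary. Thus no bound in terms of $n$, $D$, $t_0$ and $\varepsilon$ holds for simplex paths from a prescribed vertex.

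The last assertion of Theorem 4 is also best possible.

**Theorem 9.** *Let $\omega(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. There are a problem SIP and a sequence $\varepsilon_j\to0$ with the following properties. The problem has $n=3$, $S=[0,1]$, $C^\infty$ data, a compact feasible region and a strictly feasible point. Every curve in the 1-skeleton from relative error at least $1/2$ to relative error at most $\varepsilon_j$ has length at least $\omega(\varepsilon_j)\sqrt{\ln(1/\varepsilon_j)}$.*

**Proof.** Use Lemma 7 with $k=1$. Choose an increasing sequence $K_j\ge6\cdot4^j$, $j\ge0$, and put
$$\varepsilon_j=e^{-2K_j},\qquad\eta_j=6\cdot4^jK_je^{-K_j}.$$
By taking each $K_j$ large enough, we arrange that $\eta_j\le1/4$, $\eta_{j+1}\le\varepsilon_j/2$ and $\omega(\varepsilon_j)\le4^{-j}/1200$. Define
$$f^j(y)=e^{-K_j}f_{K_j}(4^jy),\qquad f=\max\{0,\sup_jf^j\},\qquad F=\{(y,t):f(y)\le t\le1\},$$
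with cost $t$. By (i), $f^j(y)\le\frac23\eta_j|y|$. So the suprema here are finite convex functions, and are continuous. Since $f^0(y)\to\infty$ as $|y|\to\infty$, the set $F$ is compact.

For $|y|\le3/2$ we have $f(y)\le1/4$, so points of the 1-skeleton with $t\ge1/2$ have $|y|>3/2$. Points of $F$ with $t\le\varepsilon_j$ have $4^j|y|<1$. The curve therefore passes over the whole width of the annulus $1\le4^j|y|\le3/2$.

On this annulus $f^j>\varepsilon_j$, while $f^i\le0$ for $i<j$ and $\sup_{i>j}f^i\le\varepsilon_j/2$. Hence $f=f^j$ in a neighbourhood of it, and at points of the 1-skeleton above it two affine pieces of $f^j$ attain the maximum. By (iii), the length is at least
$$4^{-j}\sqrt{K_j}/810\ge\omega(\varepsilon_j)\sqrt{\ln(1/\varepsilon_j)}.$$

Finally, list the affine pieces of $f^0,f^1,\dots$ in order as $\ell_2,\ell_3,\dots$. The function $f^j$ has $O(K_j^{3/2})$ pieces, with coefficients $O(K_j^2e^{-K_j})$. So the coefficients of $\ell_i$ decay faster than every power of $1/i$. Place the constraint $t\le1$ at $s=1$, the constraint $t\ge\ell_i(y)$ at $s=1/i$, and $t\ge0$ at $s=0$. Between consecutive nodes take convex combinations, using a fixed smooth step function which is constant near both ends.

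Differentiating $r$ times on $[1/(i+1),1/i]$ introduces a factor $O(i^{2r})$, so the data are $C^\infty$ at $0$ as well. The feasible region is $F$, and $(y,t)=(0,1/2)$ is strictly feasible. □

Taking $\omega(\varepsilon)=(\ln(1/\varepsilon))^{-1/4}$ gives a smooth problem in which every simplex path from relative error $1/2$ to the optimum has infinite length.

## 7. The analytic case

For analytic data this cannot happen. Moreover, descent can begin at any non-optimal extreme point, with no purification.

We use the structure $\mathbb R_{\rm an}$ of globally subanalytic sets, which we call *definable*; see [9]. Definable sets are closed under first-order constructions, and have the following properties.

- A point in the closure of a definable set is the initial point of a continuous definable curve which otherwise lies in the set.
- A definable function of one variable is analytic, and either constant or strictly monotone, on each of finitely many intervals which cover its domain apart from finitely many points.
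- Finitely many definable sets admit a common finite decomposition into analytic cells.

We also use Straszewicz's theorem, that each extreme point of a compact convex set is a limit of exposed points [15, Theorem 18.6].

**Theorem 10.** *Suppose that $S\subset\mathbb R^p$ is a polytope, that $a$ and $b$ are analytic on a neighbourhood of $S$, and that $F$ is compact. Then every non-optimal extreme point is joined to an optimal extreme point by a simplex path of finite length, which is analytic except at finitely many points. The algorithm of Section 5 also has these two finiteness properties, almost surely.*

*If $S=[0,1]$, the exceptional points can be chosen so that, between consecutive ones, the number of active points and their orders are constant and their positions vary analytically.*

**Proof.** The set $F$ is definable. So are the set of regular vectors, each path $\gamma_g$, and the union $W$ of all these paths. The set $W$ lies in the 1-skeleton.

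Let $\xi$ be an extreme point with cost $t_0>0$. If $u$ exposes a point $x$ of $F_{t_0}$, Lemma 1 supplies regular vectors $g_j\to u$, and then $\gamma_{g_j}(t_0)\to x$. Since the paths are continuous, $x$ lies in the closure of
$$W'=\{x'\in W:c^{\mathrm T}x'<t_0\}.$$
The point $\xi$ is extreme in $F_{t_0}$, so by Straszewicz's theorem it too lies in this closure.

There is therefore a continuous definable curve which starts at $\xi$ and thereafter lies in $W'$. On a short initial portion its cost is strictly decreasing. The end of this portion lies on some $\gamma_g$, which we follow to its end. Parametrizing by cost, we obtain a definable simplex path from $\xi$ to an optimal extreme point.

The coordinates of this path are bounded, and are analytic and monotone on each of finitely many intervals. Hence its length is finite. For each outcome of the random vectors for which the algorithm of Section 5 is well defined, its finitely many stages are definable paths, so the same argument applies to them.

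Now let $S=[0,1]$. Since $F$ contains no line, at most one feasible point has identically zero slack, and we include it among the exceptional points. The other slack functions are non-zero members of the span of $a_1,\dots,a_n,b$. Let this span have dimension $l$. The Wronskian of a basis is a non-zero analytic function, so its zeros in $[0,1]$ have bounded order. A zero of order $j\ge l$ of any non-zero member of the span forces a zero of the Wronskian of order at least $j-l+1$. Thus only finitely many orders $j$ occur.

For each such $j$, consider the set of pairs $(t,s)$ for which the slack at the point of the path with parameter $t$ has a zero of order exactly $j$ at $s$. This set is definable and has finite fibres over $t$. A common analytic cell decomposition of these sets gives the last assertion. □

In particular, for analytic data an extreme point is optimal if and only if no simplex path leads down from it. This extends the alternative between optimality and descent in [3] to degenerate points and to index polytopes of every dimension, without a second order condition.

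## 8. Discussion

The path can be described in the terms used by Anderson and Lewis. Suppose that $S=[0,1]$, that the data are smooth and that there is a strictly feasible point. For $0<t<1$ the point $x=\gamma_g(t)$ minimizes $(\lambda c-g)^{\mathrm T}x$ over $F$ for some $\lambda$. If its active points $s_1,\dots,s_l$ are interior, the usual optimality conditions give $\mu_i\ge0$ with
$$\sum_{i=1}^l\mu_ia(s_i)=\lambda c-g,\qquad a(s_i)^{\mathrm T}x=b(s_i),\qquad a'(s_i)^{\mathrm T}x=b'(s_i),\qquad c^{\mathrm T}x=t.$$
At a non-degenerate extreme point this is the reduced cost test of [3], applied to $\lambda c-g$. But the system has $n+2l+1$ equations in as many unknowns for every $l$, including the degenerate case $2l>n$. Following the path thus consists of moving the active points together, with changes in the active set along the way.

At a non-degenerate extreme point with double zeros, the step in [3] which drops an interior active point takes place in a face of dimension at most two. The step which moves an active point passes through extreme points. Theorem 8 with $k=2$ shows that, for $n\ge4$, permitting motion in two-dimensional faces does not improve the worst-case order of the length.

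For a polytope whose edges all have length at least $\delta$, Theorem 4 also counts pivots. The expected number of edges traversed in full between relative errors $1/2$ and $\varepsilon\le1/4$ is $O(D\delta^{-1}\sqrt{n\log(1/\varepsilon)})$. This holds for every cost vector, whereas the bound $O(D\delta^{-1}\sqrt n)$ of [6] is for a uniformly random shadow.

Our results have limitations. The method is assumed to follow its path exactly, and at a highly degenerate point the choice of the next arc may itself be a substantial optimization problem. We have not bounded the arithmetic work, or the number of arcs in Theorem 10. The matching lower bound concerns the descent phase, and we do not know whether the purification term $\pi(n-1)w$ in Theorem 6 can be reduced to $O(w)$.
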